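# The Exact Cost of an Unknown Shift in Estimating the Extreme Value Index from Subsamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adding a constant to heavy-tailed data leaves the extreme value index $\gamma$ unchanged, but it changes Hill-type estimators. Li, Chen, Li and Wang (2020) asked how this shift should be selected for their subsampling estimator. We determine how much any selection rule can achieve. We assume that, after an unknown bounded shift, the reciprocal hazard rate is that of a Pareto law up to a relative error $Ax^{-\delta}$, where $A$ and $\delta$ are known. Accuracy is measured by the half-width of an equal-tailed confidence interval. We find the asymptotic minimax half-width, including its constant, for $\gamma$, for high-level quantiles and, when $\delta>1$, for the shift itself. One-pass estimators attain the bounds. Not knowing the shift multiplies the required number of records by an explicit factor. It equals one for $\delta<1$, tends to $2^{1/\gamma}$ as $\delta\downarrow1$, and grows exponentially in $1/\gamma$ for each fixed $\delta>1$. For $\delta=2$ it is at least $(1+\sqrt2)^{1/\gamma}$. The classical factor $(1+1/\gamma)^2$ is its limit as $\delta\to\infty$.

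**KEY WORDS:** Extreme value index; Heavy-tailed distribution; Location shift; Minimax lower bound; Subsampling.

## 1. INTRODUCTION

Extreme value theory supports inference about events that are rarer than most of the available observations. For a heavy-tailed distribution $F$, the usual starting point is the approximation $1-F(x)\sim\beta x^{-1/\gamma}$. The extreme value index $\gamma>0$ then governs high-level quantiles and small tail probabilities.

For massive datasets, Li et al. (2020) estimate $\gamma$ by averaging Hill-type estimators over random subsamples. They call the result the averaged maximum likelihood (AML) estimator. They report that it can become much more accurate when $X_i$ is replaced by $X_i+\xi$, and they leave the optimal selection of $\xi$ as an open problem. The gain can affect the rate of convergence. If the tail of $X+\xi$ is Pareto up to a relative error $O(x^{-\delta})$ with $\delta>1$, then every other shift leaves an error of order $x^{-1}$.

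Several treatments of the shift are available. It can be used as a tuning parameter (Gomes and Oliveira, 2003), or an order statistic can be subtracted from the data (Fraga Alves, 2001; Araújo Santos et al., 2006). It can also be fitted by maximum likelihood (Smith, 1987; Aban and Meerschaert, 2001), which raises the asymptotic variance at a given threshold from $\gamma^2$ to $(1+\gamma)^2$. On the side of lower bounds, Hall and Welsh (1984) and Drees (1998) found the optimal rates. Drees (2001) and Novak (2014) obtained bounds with explicit constants around Pareto tails with a fixed origin. Location-invariant estimators already attain the optimal rate, so the value of knowing the shift lies in the constant. To our knowledge, this constant has not been determined.

In this paper, we determine it under a bound on the hazard rate with known size $A$ and exponent $\delta$, using equal-tailed error probabilities as the criterion. The lower bound covers all estimators, and hence all rules for selecting a bounded unknown shift. For $\delta>1$ it is attained by choosing the shift at which two weighted Hill estimators, with weights on disjoint bands of the tail, agree. In that case, ignorance of the shift multiplies the required number of records by

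$$
\Omega=\frac{\int_0^\infty(1-t^{\delta\gamma})_+^2\,dt}{\min_{b\ge0}\int_0^\infty\big(|1-bt^{\gamma}|-t^{\delta\gamma}\big)_+^2\,dt}.\tag{1.1}
$$

This can be far larger than the variance ratio $(1+1/\gamma)^2$. For $\delta=2$ and $\gamma=1/9$, that ratio is 100, whereas $\Omega>6700$. For $\delta>1$ we also show that the cost cannot be avoided by first testing whether a shift is needed.

We rely on several established ideas. The criterion is that of Huber (1968). Matching a linear estimator with a hardest pair of hypotheses follows Donoho (1994); see also Armstrong and Kolesár (2018). Weights of the form used below were found for regression by Sacks and Ylvisaker (1978). For a known shift, they reduce to the kernel of Csörgő et al. (1985), and the analysis is essentially that of Drees (2001). That case serves only as our benchmark.

Section 2 gives the method and the theorems. Section 3 illustrates the size of the cost, and Section 4 concludes. The lemmas and proofs are in the appendices.

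## 2. THE METHODOLOGY

### 2.1. The Shift Selection Problem

Let $X_1,\dots,X_N$ be independent with distribution $F$ and survival function $S=1-F$. Subsamples $\mathcal S_1,\dots,\mathcal S_K$ of size $n$ are drawn uniformly with replacement. Let $n_j^v$ be the number of exceedances of a threshold $v$ in $\mathcal S_j$. The AML estimator with shift $\xi$ is

$$
\hat\gamma_{\rm AML}(\xi)=\frac1K\sum_{j=1}^K\frac1{n_j^v}\sum_{i\in\mathcal S_j:\,X_i>v}\log\frac{X_i+\xi}{v+\xi},
$$

where a subsample without exceedances contributes zero.

Provided there is an exceedance, this function decreases continuously from $\infty$ to $0$ as $\xi$ runs over $(-v,\infty)$. Thus every positive estimator of $\gamma$ is the AML estimator at some data-driven shift. A bound on what shift selection can achieve must therefore cover all estimators.

Let $m$ be the number of distinct sampled indices. We condition on the indices, so that the available data are $m$ independent observations from $F$, and we let $m\to\infty$. If $nK=O(N)$, then $m$ is of exact order $nK$ in probability.

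Fix $\delta>0$, $A>0$, $\Xi\ge0$ and a nondegenerate rectangle $\Theta=[\gamma_-,\gamma_+]\times[\beta_-,\beta_+]\subset(0,\infty)^2$. Fix also $x_0\ge1$ with $\beta_+x_0^{-1/\gamma_+}\le1$. The class $\mathcal F(\Xi)$ consists of the distributions that satisfy the following conditions for some $\gamma$, $\beta$ and $\xi$.

**(H1)** (Hazard Rate) On $(x_0,\infty)$, $F$ has a positive density $f$, and
$$
S(x)/f(x)=\gamma\{x+\xi+r(x)\},\qquad |r(x)|\le Ax^{1-\delta}.
$$

**(H2)** (Parameter Range) We have $x^{1/\gamma}S(x)\to\beta$, $(\gamma,\beta)\in\Theta$ and $|\xi|\le\Xi$.

Integrating the hazard rate gives, uniformly over the class as $x\to\infty$,

$$
S(x)=\beta(x+\xi)^{-1/\gamma}\{1+O(x^{-\delta})\},\qquad f(x)\sim(\beta/\gamma)x^{-1/\gamma-1}.\tag{2.1}
$$

Condition (H1) is thus a uniform, density-level counterpart of Condition (C1) of Li et al. (2020) for $X+\xi$. It holds with $\delta=2$ for a Student $t$ distribution centred at $-\xi$. When $\delta>1$, the shift $\xi$ is determined by $F$. The class $\mathcal F(0)$ describes a user who knows the correct shift and has applied it.

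For an estimator $T$ of a quantity $\vartheta(F)$ and a half-width $e(F)$, define

$$
R_m^\Xi(T;\vartheta,e)=\sup_{F\in\mathcal F(\Xi)}\max\big\{P_F(T>\vartheta+e),\ P_F(T<\vartheta-e)\big\}.
$$

We fix $z>0$ and seek the smallest half-width for which this risk can tend to $\Phi(-z)$. Here $\Phi$ is the standard normal distribution function, so $z=1.96$ corresponds to an equal-tailed 95% interval.

### 2.2. A Two-Band Shift Rule

Write $\langle g\rangle=\int_0^\infty g(y)\,d(y^{1/\gamma})$, and write $yg$ for the function $y\mapsto yg(y)$. For $b\ge0$, define

$$
w_b(y)=\operatorname{sgn}(1-by)\big(|1-by|-y^\delta\big)_+,\qquad J(b)=\langle w_b^2\rangle,
$$

$$
u_m(b)=\big\{A^2\beta mJ(b)/z^2\big\}^{\gamma/(2\delta\gamma+1)}.\tag{2.2}
$$

The relevant value $b_*$ of $b$ depends on the case.

- **Case I** ($\Xi=0$ or $\delta<1$): $b_*=0$.
- **Case II** ($\Xi>0$, $\delta=1$): $b_*=\min(\Xi/A,1)$.
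- **Case III** ($\Xi>0$, $\delta>1$): $b_*$ is the root of $\langle yw_b\rangle=0$.

In Case III, let also $b_\dagger$ be the root of $\langle w_b\rangle=0$. Lemma 1 shows that both roots exist and are unique, and that $b_*$ minimizes $J$.

The procedure uses each distinct record once. Let $\tilde S$ be the empirical survival function of the first $\lceil\sqrt m\rceil$ records, and let $v_0=m^{\gamma_-/4}$. Compute the pilot estimates

$$
\tilde\gamma=1/\log\{\tilde S(v_0)/\tilde S(\mathrm ev_0)\},\qquad \tilde\beta=v_0^{1/\tilde\gamma}\tilde S(v_0),
$$

and project them onto $\Theta$. Evaluate $b=b_*$ and $u=u_m(b)$ at the pilot estimates. For a weight function $g$, define from the remaining positive records

$$
a(g)=\sum_i g(u/X_i),\qquad t(g)=\sum_i\int_0^{X_i}g(u/x)\frac{dx}x,\qquad H_g(\xi)=\frac{t(g)}{a(g)+\xi a(yg)/u}.
$$

If $g$ is the indicator of $[0,1)$, then $H_g(0)$ is the Hill estimator at threshold $u$. The second term of the denominator corrects for the shift.

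In Case III, let $g_1$ and $g_2$ be the positive and negative parts of $w_b$. Define $(\hat\gamma,\hat\xi)$ by

$$
\hat\gamma=H_{g_1}(\hat\xi)=H_{g_2}(\hat\xi).\tag{2.3}
$$

These are two linear equations in $(\hat\gamma,\hat\gamma\hat\xi)$. They need only six running sums, whatever the subsample size. Let $\hat\xi_\dagger$ be the shift obtained when $b_\dagger$ replaces $b_*$ throughout.

In Case I, and in Case II with $\Xi\le A$, take $\hat\xi=0$ and $\hat\gamma=H_{w_b}(0)$. In Case II with $\Xi>A$, use (2.3) with $g_1=w_1$ and $g_2$ the indicator of $[\omega,2\omega]$, where $\omega\to\infty$ sufficiently slowly.

Finally, let $\hat\alpha_u$ be the fraction of the remaining records that exceed $u$. The $(1-\tau)$-quantile $q$ of $F$ is estimated by

$$
\hat q=(u+\hat\xi)(\hat\alpha_u/\tau)^{\hat\gamma}-\hat\xi.
$$

If any of these expressions or $\log\hat q$ is undefined, it is assigned an arbitrary value. This has probability tending to zero.

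### 2.3. Theoretical Properties

Put $u_m=u_m(b_*)$ and

$$
\varepsilon_m=Au_m^{-\delta}=A^{1/(2\delta\gamma+1)}\left\{\frac{z^2}{\beta mJ(b_*)}\right\}^{\delta\gamma/(2\delta\gamma+1)}.\tag{2.4}
$$

Both are evaluated at the parameters of $F$. All infima below are over all estimators.

**Theorem 1.** *For the class defined by (H1)–(H2), the following hold as $m\to\infty$.*

*(i) $\inf_TR_m^\Xi(T;\gamma,\gamma\varepsilon_m)\to\Phi(-z)$, and $\hat\gamma$ attains this limit.*

*(ii) If $0<\tau=\tau_m\le1/m$, then $\inf_TR_m^\Xi\{T;\log q,\varepsilon_m\log(q/u_m)\}\to\Phi(-z)$, and $\log\hat q$ attains this limit.*

Since $\Theta$ may be arbitrarily small, the bounds are sharp near every $(\gamma,\beta)$. They depend on $m$ and $\Xi$ only through $mJ(b_*)$. Consequently, $m$ records with an unknown shift are asymptotically worth $m/\Omega$ records with a known shift, where

$$
\Omega=J(0)/J(b_*).
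$$

In Case III this is (1.1), which does not involve $A$, $\Xi$, $\beta$ or $z$. The next theorem describes $\Omega$. For $\delta>1$, let $b_0=\delta(\delta-1)^{1/\delta-1}$, and let $y_0\in(0,1)$ solve $b_0y_0+y_0^\delta=1$.

**Theorem 2.** *Let $\Xi>0$.*

*(i) If $\delta<1$, then $\Omega=1$. If $\delta=1$, then $\Omega=\{1+\min(\Xi/A,1)\}^{1/\gamma}$.*

*(ii) If $\delta>1$, then $\Omega\ge J(0)/J(b_0)\ge y_0^{-1/\gamma}$ for every $\gamma$. As $\gamma\to0$ with $\delta$ fixed,*
$$
\Omega\sim\left\{\frac{\delta}{1+(\delta-1)y_0^\delta}\right\}^2y_0^{-1/\gamma}.
$$

*(iii) For fixed $\gamma$, $\Omega\to2^{1/\gamma}$ as $\delta\downarrow1$, and $\Omega\to(1+1/\gamma)^2$ as $\delta\to\infty$.*

We next consider the shift itself and its use in the AML estimator.

**Theorem 3.** *Let $\delta>1$ and $\Xi>0$.*

*(i) $\inf_TR_m^\Xi\{T;\xi,Ab_\dagger u_m(b_\dagger)^{1-\delta}\}\to\Phi(-z)$, and $\hat\xi_\dagger$ attains this limit.*

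*(ii) Fix $F\in\mathcal F(\Xi)$. Suppose that $nK\to\infty$, $nK=O(N)$ and $nKv^{-1/\gamma-2\delta}\to0$. With $n_*^v=\sum_jn_j^v$, we have, unconditionally,*
$$
\sqrt{n_*^v}\,\{\hat\gamma_{\rm AML}(\hat\xi_\dagger)-\hat\gamma_{\rm AML}(\xi)\}\xrightarrow{p}0.
$$

The last condition in (ii) is the bias restriction in Condition (C4) of Li et al. (2020). Under it, any limit law of the correctly shifted AML estimator at this rate carries over to the estimated shift. The restriction is equivalent to $v/u_m\to\infty$, so it excludes the optimal rate. The cost $\Omega$ appears once that rate is sought.

One might hope to pay this cost only when the data actually need a shift. The last theorem rules this out. Let $\varepsilon_m^0$ denote (2.4) with $J(0)$ in place of $J(b_*)$.

**Theorem 4.** *Let $\delta>1$ and $\Xi>0$. Suppose that $T$ is optimal for correctly shifted data, that is, $R_m^0(T;\gamma,\gamma\varepsilon_m^0)\to\Phi(-z)$. Then, for every constant $C$,*
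$$
\sup_{F\in\mathcal F(\Xi)}P_F(|T-\gamma|>C\varepsilon_m)\to1.
$$

## 3. NUMERICAL ILLUSTRATION

Take $\delta=2$, the exponent of the Student $t$ family. Then $b_0=2$ and $y_0=\sqrt2-1$. Theorem 2 gives $\Omega\ge(1+\sqrt2)^{1/\gamma}$, and $\Omega\sim(1+\sqrt2)^{2+1/\gamma}/2$ as $\gamma\to0$. The table shows the lower bound $J(0)/J(2)$, rounded down. For reference, the estimates of $1/\gamma$ for the airline data of Li et al. (2020) lie between 3 and 9.

| $1/\gamma$ | 1 | 2 | 3 | 5 | 9 |
|---|---|---|---|---|---|
| Lower bound on $\Omega$ | 3.5 | 10 | 27 | 178 | 6700 |
| Variance ratio $(1+1/\gamma)^2$ | 4 | 9 | 16 | 36 | 100 |

These factors concern the number of records, which determines the reading time. The ratio of half-widths is $\Omega^{\delta\gamma/(2\delta\gamma+1)}$. It is much smaller, and for $\delta=2$ it tends to $3+2\sqrt2$ as $\gamma\to0$.

The conclusion is not sensitive to the use of equal tails. A two-sided error probability lies between the larger one-sided probability and twice that value. At the two-sided 5% level, the cost is therefore within a factor $(1.96/1.645)^2\approx1.42$ of $\Omega$.

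We also compare the two bands with the weights implicit in the generalized Pareto likelihood. For fixed weights in (2.3), let $g$ be their linear combination with $\langle g\rangle=1$ and $\langle yg\rangle=0$. By (B.2)–(B.3) below, the largest relative bias is asymptotically $Au^{-\delta}\langle y^\delta|g|\rangle$, and the variance is $\langle g^2\rangle/\{mS(u)\}$. After optimizing $u$, the required number of records is proportional to $\langle g^2\rangle\langle y^\delta|g|\rangle^{1/(\delta\gamma)}$.

To first order, the likelihood equations use the weights $1$ and $y$ on $[0,1)$. For these weights, $\langle g^2\rangle=(1+1/\gamma)^2$, and $\langle y^\delta|g|\rangle\sim2/(\mathrm e\gamma)$ as $\gamma\to0$. The logarithm of their cost is thus asymptotic to $(\delta\gamma)^{-1}\log(1/\gamma)$, whereas $\log\Omega=O(1/\gamma)$. For fixed $\delta>1$, the advantage of the two-band rule over these weights is unbounded as $\gamma\to0$.

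## 4. CONCLUDING REMARKS

We have found the limit of what shift selection can achieve under (H1)–(H2), together with a one-pass rule that reaches it. For $\delta>1$ and small $\gamma$, outside knowledge of the correct origin is worth a very large number of additional records.

Three questions remain. First, our rule takes $A$ and $\delta$ as given, and we have not studied adaptation to them. Second, a bound on the survival function alone gives a larger class than (H1), with different constants. Third, the exact minimax constant for squared error is not determined here.

## APPENDIX A. LEMMAS

**Lemma 1.** *Whenever $w_b$ has bounded support,*
$$
\langle w_b\rangle-b\langle yw_b\rangle=J(b)+\langle y^\delta|w_b|\rangle.\tag{A.1}
$$
*If $\delta>1$, the roots $b_*$ and $b_\dagger$ exist, are unique, exceed $b_0$, and are continuous in $\gamma$. At both roots $w_b$ takes both signs. Moreover, $b_*$ minimizes $J$.*

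*Proof.* Pointwise, $(1-by)w_b=w_b^2+y^\delta|w_b|$, which gives (A.1).

Let $\delta>1$. The supports of $w_b$ are bounded, locally uniformly in $b$. Hence $\langle w_b\rangle$ and $\langle yw_b\rangle$ are jointly continuous in $(b,\gamma)$. They decrease strictly in $b$, because $w_b(y)$ is nonincreasing in $b$, and strictly so for small $y>0$.

Since $b_0=\min_{y>0}(1+y^\delta)/y$, we have $w_b\ge0$ exactly when $b\le b_0$. Both integrals are therefore positive at $b_0$. They tend to $-\infty$ as $b\to\infty$, by monotone convergence. The claims about the roots follow. Finally, $J'(b)=-2\langle yw_b\rangle$, so $b_*$ minimizes $J$. ∎

The next lemma is used for both the upper and the lower bounds. Write $\Lambda=-\log S$, $k=m\beta u^{-1/\gamma}$ and

$$
W(g)=k^{-1/2}\sum_i\left\{\int_0^{X_i}g(u/x)\,d\Lambda(x)-g(u/X_i)\right\}.
$$

**Lemma 2.** *Consider a sequence $F_m\in\mathcal F(\Xi)$ whose indices converge, and evaluate $\langle\cdot\rangle$ at the limiting index. Let $u\to\infty$ and $k\to\infty$, and let the sums run over $m\{1+o(1)\}$ records. Let $g_m$ be uniformly bounded, vanish outside a fixed interval $[0,\bar y]$, and converge pointwise to $g$. Then*
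$$
\frac{a(g_m)}k\xrightarrow{p}\langle g\rangle,\qquad \frac1k\sum_i\int_0^{X_i}g_m(u/x)\,d\Lambda(x)\xrightarrow{p}\langle g\rangle,\qquad W(g_m)\xrightarrow{d}N(0,\langle g^2\rangle).
$$

*Proof.* Put $U=g_m(u/X)$ and $V=\int_0^Xg_m(u/x)\,d\Lambda(x)$, both taken to be zero if $X\le0$. Since $S\,d\Lambda=dF$, Fubini's theorem gives $EV=EU$ and $EV^2=2E(UV)$. Hence $E(V-U)^2=EU^2$. By (2.1) and the substitution $y=u/x$,
$$
EU=(k/m)\{\langle g\rangle+o(1)\},\qquad EU^2=(k/m)\{\langle g^2\rangle+o(1)\}.
$$

Both variables vanish unless $X\ge u/\bar y$, an event of probability $O(k/m)$. Given this event, $\Lambda(X)-\Lambda(u/\bar y)$ is standard exponential. Thus the second and third absolute moments of $U$ and $V$ are $O(k/m)$. Chebyshev's inequality and Lyapunov's theorem finish the proof. ∎

Since $W$ is linear, the convergence is joint over finitely many weights, with covariances $\langle gg'\rangle$.

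We now construct the alternatives. Fix $(\gamma_0,\beta_0)$ in the interior of $\Theta$, and let $F_0$ have survival function $\beta_0x^{-1/\gamma_0}$ for $x\ge x_0$. For constants $s,c$ with $sc\ge0$, put
$$
h(y)=\operatorname{sgn}(s-cy)\big(|s-cy|-y^\delta\big)_+.
$$
We require $c=0$ in Case I and $|c|\le b_*$ in Case II. In all three cases, $h$ is then bounded and vanishes outside some $[0,\bar y]$ with $\bar y\ge1$.

**Lemma 3.** *Evaluate $k$, $W$ and $\langle\cdot\rangle$ at $F_0$. Let $u\to\infty$ and $\theta=Au^{-\delta}$. Let $\lambda=\lambda_m\in[1/2,1)$ satisfy $\theta=o(1-\lambda)$ and $\lambda\theta\sqrt k\to\sigma\in(0,\infty)$. Let $F_h$ agree with $F_0$ up to $x_0$ and have reciprocal hazard rate*
$$
\gamma_0x\{1+\lambda\theta h(u/x)\},\qquad x>x_0.
$$
*Then $F_h\in\mathcal F(\Xi)$ for large $m$, with*
$$
\gamma=\gamma_0(1+\lambda\theta s),\qquad \xi=-\frac{\lambda\theta cu}{1+\lambda\theta s},\qquad \beta\to\beta_0.\tag{A.2}
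$$
*Under $F_0$, the likelihood ratio $L_h$ of the $m$ records satisfies*
$$
\log L_h=\sigma W(h)-\sigma^2\langle h^2\rangle/2+o_p(1).\tag{A.3}
$$

*Proof.* Write $h(y)=s-cy+\kappa(y)$, so that $|\kappa(y)|\le y^\delta$. The reciprocal hazard rate has the form in (H1), with $\gamma$ and $\xi$ as in (A.2) and
$$
|r(x)|\le\frac{\lambda}{1+\lambda\theta s}Ax^{1-\delta}.
$$
The fraction is at most one for large $m$. For the same reason $|\xi|\le|c|Au^{1-\delta}$, which is eventually at most $\Xi$ in each case.

At $x=u/\bar y$ the two survival functions agree, so $\log\{x^{1/\gamma}S(x)\}=\log\beta_0+O(\theta\log u)$ there. Beyond this point, its derivative is $O(\theta|h(u/x)-s|/x)$, whose integral is $O(\theta)$. Hence $\beta\to\beta_0$, and (H2) holds for large $m$.

Put $\psi(x)=\lambda\theta h(u/x)$. One record contributes
$$
-\log\{1+\psi(X)\}+\int_0^X\frac{\psi}{1+\psi}\,d\Lambda
$$
to $\log L_h$. The linear terms sum to $\lambda\theta\sqrt k\,W(h)$. The quadratic terms are $\psi(X)^2/2-\int_0^X\psi^2d\Lambda$, and their sum tends to $-\sigma^2\langle h^2\rangle/2$ by Lemma 2. The remainder is $O_p(k\theta^3)=o_p(1)$. ∎

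By Le Cam's first and third lemmas (van der Vaart, 1998, Chapter 6), the laws of the sample under $F_h$ and $F_0$ are mutually contiguous, and

$$
W(g)\xrightarrow{d}N(\sigma\langle gh\rangle,\langle g^2\rangle)\quad\text{under }F_h.\tag{A.4}
$$

## APPENDIX B. PROOF OF THEOREMS

### B.1. Proof of Theorem 1

*1. Proof of Conclusion (i).*

**Step 1.** We begin with the lower bound. Evaluate $b=b_*$ and $u_m$ at $F_0$. For a small $\eta>0$, set $u=(1-\eta)u_m$ and $\lambda=1-\eta^2$. Let $F_\pm$ be the distributions of Lemma 3 with $h=\pm w_b$.

Their indices are $\gamma_0(1\pm\lambda\theta)$, and
$$
\lambda\theta/\varepsilon_m(F_0)=(1-\eta^2)(1-\eta)^{-\delta}>1.
$$
Moreover, $\varepsilon_m(F_\pm)/\varepsilon_m(F_0)\to1$, because $\theta\log m\to0$, $\beta\to\beta_0$, and $J(b_*)$ is continuous in $\gamma$. With $\vartheta=\gamma$ and $e=\gamma\varepsilon_m$, it follows for large $m$ that

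$$
\vartheta(F_-)+e(F_-)<\vartheta(F_0)<\vartheta(F_+)-e(F_+).\tag{B.1}
$$

By a diagonal argument, (B.1) and the assumptions of Lemma 3 remain valid if $\eta=\eta_m\to0$ slowly enough. We make this choice. By (2.2), $\sigma=z/\sqrt{J(b)}$.

Given an estimator $T$, consider the test $\phi=1\{T\ge\vartheta(F_0)\}$ of $F_-$ against $F_+$. By (B.1), each of its error probabilities is at most $R_m^\Xi(T;\vartheta,e)$. The sum of the two errors is minimized by $\phi^*=1\{L_+>L_-\}$, where $L_\pm=L_{\pm w_b}$. By (A.3) and contiguity, $\phi^*=1\{W(w_b)>0\}$ with probability tending to one. By (A.4), each error of $\phi^*$ tends to $\Phi(-z)$. Hence $\liminf R_m^\Xi(T;\vartheta,e)\ge\Phi(-z)$.

**Step 2.** We next expand the estimator. It suffices to bound the error probabilities along any sequence $F_m\in\mathcal F(\Xi)$ whose indices converge.

The expected pilot counts above $v_0$ and $\mathrm ev_0$ are at least a constant times $m^{1/4}$. Chebyshev's inequality and (2.1) give $\tilde\gamma-\gamma=O_p(m^{-c_0})$ for some $c_0>0$, and then $\tilde\beta/\beta\to1$ in probability. The pilot is independent of the remaining records. By conditioning on it, we may treat $b$ and $u$ as deterministic, with $b-b_*\to0$ and $u/u_m\to1$. Thus $\theta=Au^{-\delta}$ satisfies
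$$
\theta/\varepsilon_m\to1,\qquad \theta\sqrt k\to\sigma=z/\sqrt{J(b_*)}.
$$
Inside brackets, weights and parameters are understood at their limits.

For a weight $g$, put $\tilde g(y)=g(y)\{1+\xi y/u+yr(u/y)/u\}$. Condition (H1) says that $dx/x=\gamma\{1+\xi/x+r(x)/x\}\,d\Lambda(x)$. This gives the exact identity

$$
t(g)/\gamma=a(g)+(\xi/u)a(yg)+B(g)+\sqrt k\,W(\tilde g),\tag{B.2}
$$

where $B(g)=\sum_ig(u/X_i)r(X_i)/X_i$. In particular, $|B(g)|\le\theta a(y^\delta|g|)$. Lemma 2 applies to $\tilde g$, which has the same limit as $g$.

Suppose that (2.3) is used, with $\omega\ge1$ fixed for now in Case II. Put
$$
d_1=\hat\gamma/\gamma-1,\qquad d_2=(\hat\gamma\hat\xi/\gamma-\xi)/u.
$$
By (B.2), every linear combination $g$ of $g_1$ and $g_2$ satisfies
$$
d_1a(g)+d_2a(yg)=B(g)+\sqrt k\,W(\tilde g).
$$
The support of $g_1$ lies to the left of that of $g_2$. Hence $\langle yg_1\rangle/\langle g_1\rangle<\langle yg_2\rangle/\langle g_2\rangle$, and the limiting linear system is nonsingular. Lemma 2 now gives $d_1,d_2=O_p(\theta)$ and

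$$
\left|\frac{d_1\langle g\rangle+d_2\langle yg\rangle}\theta-\frac{W(\tilde g)}\sigma\right|\le\langle y^\delta|g|\rangle+o_p(1).\tag{B.3}
$$

If $\langle yg\rangle=0<\langle g\rangle$, it follows for either sign that

$$
\limsup P\big[\pm d_1>\theta\{1+o_p(1)\}\big]\le\Phi\left(-\sigma\frac{\langle g\rangle-\langle y^\delta|g|\rangle}{\langle g^2\rangle^{1/2}}\right).\tag{B.4}
$$

**Step 3.** We evaluate the bound in each case. In Case III, take $g=g_1-g_2=w_b$. By (A.1), the fraction in (B.4) equals $\sqrt{J(b_*)}$. The right side is therefore $\Phi(-z)$.

In Case II with $\Xi>A$, we have $g_1=(1-2y)_+$. Take $g=g_1-c_\omega g_2$ with $c_\omega=\langle yg_1\rangle/\langle yg_2\rangle$. Then $\langle yg\rangle=0$ and $\langle y|g|\rangle=2\langle yg_1\rangle$. As $\omega\to\infty$, both $c_\omega$ and $c_\omega\langle g_2\rangle\le\langle yg_1\rangle/\omega$ tend to zero. Hence $\langle g\rangle-\langle y|g|\rangle$ and $\langle g^2\rangle$ both tend to $J(1)$, uniformly in $\gamma\in[\gamma_-,\gamma_+]$. The right side of (B.4) tends to $\Phi(-z)$, and a diagonal argument supplies the sequence $\omega_m$.

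In the remaining cases, $\hat\gamma=t(w_b)/a(w_b)$, $w_b\ge0$ and $|\xi|/u\le\{b_*+o(1)\}\theta$. Identity (B.2) gives
$$
\left|\frac{d_1\langle w_b\rangle}\theta-\frac{W(\tilde w_b)}\sigma\right|\le b_*\langle yw_b\rangle+\langle y^\delta w_b\rangle+o_p(1).
$$
By (A.1), the right side is $\langle w_b\rangle-J(b_*)+o_p(1)$. Each error probability again has upper limit at most $\Phi(-z)$.

*2. Proof of Conclusion (ii).*

Let $D=\log\{S(u)/\tau\}$. Since $\tau\le1/m$, we have $D\ge\log k+o(1)\to\infty$. By (2.1),

$$
\log(q+\xi)=\log(u+\xi)+\gamma D+O(\theta).\tag{B.5}
$$

For the distributions $F_\pm$ of Step 1, $\xi/u=O(\theta)$, and $D$ differs by $O(\theta)$ from its value $D_0$ at $F_0$. Therefore
$$
\log q(F_\pm)-\log q(F_0)=\pm\lambda\theta\gamma_0D_0\{1+o(1)\}.
$$
The half-widths at $F_\pm$ are $\varepsilon_m(F_0)\gamma_0D_0\{1+o(1)\}$. Thus (B.1) holds for $\vartheta=\log q$, and Step 1 gives the lower bound.

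For the upper bound, again keep $\omega$ fixed at first. In every case, $\hat\xi=O_p(1)$ and $(\hat\xi-\xi)/u=O_p(\theta)$. Also $\hat\alpha_u/S(u)=1+O_p(\theta)$. By (B.5),
$$
\log(\hat q+\hat\xi)-\log(q+\xi)=\gamma Dd_1+O_p(\theta).
$$
For bounded $\xi$ and $\mathrm e^x\ge u/2$, the partial derivatives of $(x,\xi)\mapsto\log(\mathrm e^x-\xi)$ are $1+O(1/u)$ and $O(1/u)$. Hence
$$
\log\hat q-\log q=\gamma D\{d_1+o_p(\theta)\}.
$$
Since $\log(q/u_m)\sim\gamma D$, Step 3 completes the proof. ∎

### B.2. Proof of Theorem 2

*1. Proof of Conclusion (i).* For $\delta<1$ we have $b_*=0$. For $\delta=1$ and $b\le1$, we have $w_b(y)=w_0\{(1+b)y\}$, so $J(b)=(1+b)^{-1/\gamma}J(0)$.

*2. Proof of Conclusion (ii).* Put $p=y_0^\delta$, so that $b_0y_0=1-p$. The substitution $y=y_0\mathrm e^{-\gamma x}$ gives

$$
J(b_0)=y_0^{1/\gamma}\int_0^\infty\big\{(1-p)(1-\mathrm e^{-\gamma x})+p(1-\mathrm e^{-\delta\gamma x})\big\}^2\mathrm e^{-x}dx.
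$$

The integral is at most $\int_0^\infty(1-\mathrm e^{-\delta\gamma x})^2\mathrm e^{-x}dx=J(0)$. Together with $J(b_*)\le J(b_0)$, this proves the inequalities. As $\gamma\to0$, dominated convergence gives
$$
J(b_0)\sim2\gamma^2\{1+(\delta-1)p\}^2y_0^{1/\gamma},\qquad J(0)\sim2\gamma^2\delta^2.
$$
It remains to show that $J(b_*)\sim J(b_0)$.

The function $b_0y-1-y^\delta$ has a double zero at $y_1=(\delta-1)^{-1/\delta}$, and $y_0<1/b_0<y_1$. Let $\Delta=\min(b_*-b_0,\Delta_0)$, where $\Delta_0>0$ is small and depends only on $\delta$. On $[y_1,y_1+\Delta]$ we have $|w_{b_*}|\ge\Delta y_1/2$. For $\gamma\le1$, this interval has $d(y^{1/\gamma})$-measure at least $\Delta y_1^{1/\gamma-1}$. Therefore
$$
\tfrac14\Delta^3y_1^{1+1/\gamma}\le J(b_*)\le J(b_0)\le y_0^{1/\gamma}.
$$
Thus $b_*-b_0$ is exponentially small in $1/\gamma$.

Keeping only the positive part of $w_{b_*}$ and substituting $y=(b_0/b_*)y'$, we obtain $J(b_*)\ge(b_0/b_*)^{1/\gamma}J(b_0)$. The factor on the right tends to one, as required.

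*3. Proof of Conclusion (iii).* As $\delta\downarrow1$, we have $b_0\to1$ and $y_0\to1/2$. Hence $\liminf\Omega\ge2^{1/\gamma}$. Along a subsequence with $b_*\to b\in[0,\infty]$, Fatou's lemma gives
$$
\liminf J(b_*)\ge\langle(|1-by|-y)_+^2\rangle.
$$
The right side is infinite for $b>1$, and at least $2^{-1/\gamma}\langle(1-y)_+^2\rangle$ otherwise. This proves the first limit.

As $\delta\to\infty$, dominated convergence gives, for fixed $b$,
$$
J(b)\to\int_0^1(1-by)^2d(y^{1/\gamma})=1-\frac{2b}{1+\gamma}+\frac{b^2}{1+2\gamma}.
$$
The minimum over $b$ is $\gamma^2/(1+\gamma)^2$, which bounds $\limsup J(b_*)$. Fatou's lemma along subsequences gives the matching lower bound. Since $J(0)\to1$, the second limit follows. ∎

### B.3. Proof of Theorem 3

*1. Proof of Conclusion (i).* Repeat Step 1 of Section B.1 with $b=b_\dagger$ and $u=(1-\eta)u_m(b)$. By (A.2), the shifts of $F_\pm$ are $\mp\lambda Abu^{1-\delta}\{1+o(1)\}$, while the shift of $F_0$ is zero. For small $\eta$ we have $(1-\eta^2)(1-\eta)^{1-\delta}>1$. Thus (B.1) holds for $\vartheta=-\xi$ with the stated half-width, and the lower bound follows.

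For the upper bound, repeat Step 2 with $b_\dagger$ in place of $b_*$, and apply (B.3) to $g=w_b$. Now $\langle g\rangle=0$, and (A.1) gives $-b\langle yg\rangle=J(b)+\langle y^\delta|g|\rangle$. Hence $\pm d_2>b\theta\{1+o_p(1)\}$ implies
$$
\mp W(\tilde g)>\sigma J(b)+o_p(1)=z\sqrt{J(b)}+o_p(1).
$$
The probability of this event tends to $\Phi(-z)$. Finally,
$$
\hat\xi_\dagger-\xi=\frac{ud_2-\xi d_1}{1+d_1}=ud_2+o_p(u\theta),
$$
and $bu\theta$ is asymptotically equal to the stated half-width.

*2. Proof of Conclusion (ii).* The derivative of $\hat\gamma_{\rm AML}(\xi)$ is at most $1/(v+\xi)$ in absolute value. Put $\bar u=(nK)^{\gamma/(2\delta\gamma+1)}$. The preceding proof gives $\hat\xi_\dagger-\xi=O_p(\bar u^{1-\delta})$, and Markov's inequality gives $n_*^v=O_p(nKv^{-1/\gamma})$. The quantity in the theorem is therefore $O_p\{(\bar u/v)^{1+1/(2\gamma)}\}$. It tends to zero because
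$$
(\bar u/v)^{2\delta+1/\gamma}=nKv^{-1/\gamma-2\delta}\to0.\qquad∎
$$

### B.4. Proof of Theorem 4

Apply Step 1 of Section B.1 to $\mathcal F(0)$, so that $b=0$ and $\sigma=z/\sqrt{J(0)}$. By assumption, the sum of the errors of $\phi=1\{T\ge\gamma_0\}$ exceeds that of $\phi^*$ by $o(1)$. This excess equals
$$
E_{F_0}\big(|\phi-\phi^*|\,|L_+-L_-|\big).
$$
By (A.3), the limit law of $L_+-L_-$ has no atom at zero. Hence $\phi=\phi^*=1\{W(w_0)>0\}$ with $F_0$-probability tending to one.

Keep the same $u$ and $\lambda$, and take $F_h\in\mathcal F(\Xi)$ from Lemma 3 with constants $s,c>0$. By contiguity and (A.4),
$$
P_{F_h}(T<\gamma_0)\to\Phi\{-z\langle hw_0\rangle/J(0)\}.
$$
On this event, $|T-\gamma(F_h)|>\gamma_0\lambda\theta s$. The ratio $\theta/\varepsilon_m(F_h)$ tends to a positive constant that does not depend on $s$ or $c$. We can therefore choose $s$ so large that the error exceeds $C\varepsilon_m(F_h)$ for large $m$.

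With this $s$ fixed, $\langle hw_0\rangle\to-\infty$ as $c\to\infty$. The limiting probability can thus be made arbitrarily close to one. ∎
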